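# BATCH LEARNING FROM SMALL WEIGHTS IN DEEP LINEAR NEURAL NETWORKS: GREEDY GROWTH OF RANK AND OVERTRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We analyze continuous-time batch learning in linear networks with two or more hidden layers, in the limit of small initial weights. The widths are arbitrary and almost every initial direction is allowed. For any smooth error function whose greedy low-rank sequence is nondegenerate, we prove that the network follows this sequence and gains one rank at a time. This establishes the saddle-to-saddle conjecture for such error functions. The hypothesis holds almost surely for least squares with Gaussian noise and whitened training inputs. The network then rests in turn at the maximum likelihood estimator of every smaller network. For large samples, its limiting learning curve has upward steps exactly in overrealizable cases. The key fact is that the surplus units obey a volume-preserving equation and remain in general position whenever one of them becomes active.

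KEYWORDS: Deep linear network, Batch learning, Overtraining, Saddle-to-saddle dynamics

## 1. INTRODUCTION – WHAT DO SURPLUS UNITS DO? –

A case is *overrealizable* if the network has more hidden units than the true function requires. Surplus units increase the generalization error of the maximum likelihood estimator (MLE) ([2]). Fukumizu ([1]) argued that early stopping reduces this damage, and conjectured that overtraining separates overrealizable cases from regular ones in multilayer models generally. His analysis was approximate, and treated a linear network with one hidden layer and balanced initial weights. The strongest form of his idea would be that a large network passes through the MLE of the true size before it uses any surplus unit. Does this happen?

Stepwise learning is understood for aligned weights and diagonal models ([3], [4], [5], [6]). It is also understood for two matrix factors with isotropic or nearly isotropic error functions ([7], [8]). Li et al. ([9]) proposed greedy low-rank learning as the general limit, and Jacot et al. ([10]) conjectured that deep linear networks visit saddles of increasing rank. The theorem of [10] concerns the path between the first two saddles, and the later stages in [9] need assumptions on the trajectory itself. Kumar and Haupt ([11]) analyze the initial stage in deep homogeneous networks.

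Two difficulties arise with two or more hidden layers. The saddles are degenerate, so the usual theorems on avoiding strict saddles do not apply. Moreover, after the first stage the unused weights are no longer fresh random variables. Learning might have placed them where they never grow, or where several grow together.

We overcome both difficulties for gradient flow with vanishing initial scale. Theorem 1 treats all stages, for almost every initial direction. Its nondegeneracy hypothesis concerns only the greedy sequence, and we verify it for whitened least squares. Theorem 2 gives the statistical consequences. One of them is that early stopping removes the whole asymptotic cost of surplus units when the inputs are white, the teacher has distinct nonzero singular values, and the initial weights are small enough.

## 2. STATISTICAL LEARNING

We observe $N$ independent samples of
$$y=W^ox+\varepsilon,\qquad x\in\mathbb R^L,\quad \varepsilon\sim N(0,\sigma^2I_M).$$
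Here $\sigma>0$. The input is independent of the noise and has a density, with $\Sigma=\mathrm E[xx^T]$ finite. The teacher $W^o$ has rank $r$. The empirical and generalization errors are
$$E_{emp}(W)=\frac1{2N}\sum_{\nu=1}^N|y^{(\nu)}-Wx^{(\nu)}|^2,\qquad E_{gen}(W)=\mathrm E|(W-W^o)x|^2 .$$
The *MLE of size $k$* minimizes $E_{emp}$ among matrices of rank at most $k$. All norms and inner products are Euclidean (Frobenius).

Until Section 4.5, we allow any smooth error function $E(W)$, not necessarily convex.

## 3. DEEP LINEAR NEURAL NETWORKS

A *chain* is a tuple $Z=(Z_1,\dots,Z_D)$ of composable matrices. We write
$$\Pi Z=Z_D\cdots Z_1,\qquad Z_{>j}=Z_D\cdots Z_{j+1},\qquad Z_{<j}=Z_{j-1}\cdots Z_1 .$$
For a fixed matrix $G$, let $f_G(Z)=\langle G,\Pi Z\rangle$. Then $\nabla f_G(Z)_j=Z_{>j}^TGZ_{<j}^T$.

The network is a chain $\theta=(W_1,\dots,W_D)$ with widths $H_0=L,H_1,\dots,H_D=M$ and product $W=\Pi\theta$. Put $H=\min_jH_j$. We call the case regular if $r=H$ and overrealizable if $r<H$. Batch learning is the equation
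$$\dot\theta=\nabla f_G(\theta),\qquad G=G(W):=-\nabla E(W).\tag{1}$$

It conserves $\Delta_j(\theta)=W_jW_j^T-W_{j+1}^TW_{j+1}$ ([1], [12]). A chain with $\Delta=0$ is *balanced*. Successive singular value decompositions give it the form
$$W_j=Q_j\Lambda Q_{j-1}^T,\tag{2}$$
where each $Q_j$ has $p$ orthonormal columns and $\Lambda$ is positive diagonal. We call $p$ its rank. A balanced solution keeps its rank, and its $\dot W$ depends only on $W$ ([12], [13]).

If $\Delta\to0$ and $W\to\hat W$, then $\theta$ approaches the compact set of balanced chains with product $\hat W$. Indeed, an unbounded sequence would yield, after normalization, a nonzero balanced chain with zero product. This contradicts eq.(2).

Let $\mathcal R_k$ be the manifold of $M\times L$ matrices of rank $k$. The following is a form of the greedy procedure of [9] and [10].

**Definition.** Matrices $\hat W_0=0,\hat W_1,\dots,\hat W_m$ form a *nondegenerate greedy sequence* for $E$ if:

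(i) For $k\ge1$, $\hat W_k$ is a local minimum of $E$ on $\mathcal R_k$ with positive definite Hessian on $\mathcal R_k$.

(ii) For $k<m$, the largest singular value of $G_k=G(\hat W_k)$ is positive and simple. Let $u_k,v_k$ be its singular vectors.

(iii) For $k<m$, every exit trajectory from $\hat W_k$ converges to $\hat W_{k+1}$ as $t\to\infty$.

Here an *exit trajectory* is the product $W(t)$ of a balanced solution of rank $k+1$ such that, as $t\to-\infty$, $W(t)\to\hat W_k$ and its $(k+1)$th singular vectors satisfy $uv^T\to u_kv_k^T$. We shall see that there is exactly one, up to a shift of time.

## 4. DYNAMICS OF LEARNING IN DEEP LINEAR NEURAL NETWORKS

### 4.1. Solution of learning dynamics

We make the following assumptions, with $\alpha\to0$ along any sequence:

(a) $D\ge3$.

(b) $E$ has a nondegenerate greedy sequence $\hat W_0,\dots,\hat W_m$ with $m\le H$.

(c) Learning uses smooth error functions $E^\alpha$ that converge to $E$ in $C^3$ on compact sets.

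(d) $\theta(0)=\alpha\theta_0$.

The main case is $E^\alpha=E$. Assumption (c) also lets the sample size grow. We write $\hat W_k^\alpha$ for the critical point of $E^\alpha$ on $\mathcal R_k$ near $\hat W_k$, and put $g_\alpha=|\nabla E^\alpha(\hat W_m^\alpha)|$.

**Theorem 1.** *Assume (a)–(d). For every $\theta_0$ outside a Lebesgue null set, which does not depend on the sequence $(\alpha,E^\alpha)$, there are numbers $0=\tau_0<\tau_1<\dots<\tau_m<\infty$ and $c>0$ with the following properties.*

1. *For $k<m$, uniformly for $\tau$ in compact subsets of $(\tau_k,\tau_{k+1})$,*
$$W(\alpha^{2-D}\tau)=\hat W_k^\alpha+O(\alpha^D).\tag{3}$$
2. *For $k<m$, there are times $t'_k$ with $\alpha^{D-2}t'_k\to\tau_{k+1}$ such that $W(t'_k+\cdot)$ converges locally uniformly to the exit trajectory from $\hat W_k$.*
3. *For each $\epsilon>0$, eq.(3) holds with $k=m$ uniformly for $\tau_m+\epsilon\le\tau\le\tau_m+c/(g_\alpha+\alpha^3)$.*
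4. *If $m=H$, it holds uniformly for all $\tau\ge\tau_m+\epsilon$, and $W(t)\to\hat W_H^\alpha$ as $t\to\infty$ whenever $\alpha$ is small enough.*

Below, $c$ and $C$ are positive constants independent of $\alpha$ and $t$, and $A\lesssim B$ means $A\le CB$. Differential inequalities for norms are understood in their integrated form.

### 4.2. Active units and surplus units

Let $\mathcal C$ be a compact set of balanced chains of rank $p\ge1$. Suppose that $\theta/s$ is sufficiently close to $\mathcal C$ for some scale $s>0$. Let $A_0$ be the span of the first $p$ right singular vectors of $W$, and put $A_j=W_jA_{j-1}$. These spaces have dimension $p$, depend smoothly on $\theta$, and are unchanged by scaling $\theta$. In orthonormal bases adapted to $A_j\oplus A_j^\perp$,
$$W_j=\begin{pmatrix}a_j&c_j\\0&Y_j\end{pmatrix},\qquad W=\begin{pmatrix}\Pi a&0\\0&\Pi Y\end{pmatrix}.\tag{4}$$
The matrices $a_j/s$ and their inverses are bounded, while $c_j/s$ and $Y_j/s$ are small. Superscripts such as $12$ denote blocks in these bases.

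We call $Y$ the *rank-$p$ remainder*. It describes the surplus units. For $p=0$ we set $Y=\theta$.

To compare remainders, we extend the first factor by zero to $\mathbb R^L$ and regard the last as taking values in $\mathbb R^M$. A remainder is then defined up to orthogonal changes of the hidden bases, and convergence is meant up to these changes. A set of chains preserved by them is called *invariant*.

Along a curve $\theta(t)$ we use orthonormal bases $O_j(t)$ of $A_j^\perp$ moved by parallel transport, that is, $O_j^T\dot O_j=0$. They satisfy $|\dot O_j|\lesssim|\dot\theta|/s$.

The first lemma says that the surplus units learn like a separate network.

**Lemma 1.** *In this situation, suppose $|\Delta(\theta)|\lesssim\alpha^2$ with $0\le\alpha\le s$. Then $|c_j|\lesssim\alpha^2/s$ and $|\Delta(Y)|\lesssim\alpha^2$. If $\dot\theta=\nabla f_{G(t)}(\theta)+\xi(t)$, then*
$$\dot Y=\nabla f_{G^{22}(t)}(Y)+O\big((\alpha/s)^2|\dot\theta|+|\xi|\big).\tag{5}$$

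*Proof.* The $12$ blocks of $\Delta_j$ and $W$ give
$$c_jY_j^T-a_{j+1}^Tc_{j+1}=O(\alpha^2),\qquad \sum_j a_{>j}c_jY_{<j}=0 .$$
Put $\delta=|Y|/s$. Then $|c_{j+1}|\lesssim\delta|c_j|+\alpha^2/s$ and $|c_1|\lesssim\delta\sum_{j\ge2}|c_j|$. Since $\delta$ is small, $|c_j|\lesssim\alpha^2/s$. The identity $\Delta_j(\theta)^{22}=\Delta_j(Y)-c_{j+1}^Tc_{j+1}$ gives the second bound.

Differentiate $Y_j=O_j^TW_jO_{j-1}$. The columns of $\dot O_j$ lie in $A_j$. Hence $O_j^TW_j\dot O_{j-1}=0$, and
$$|\dot O_j^TW_jO_{j-1}|\le|\dot O_j||c_j|\lesssim(\alpha/s)^2|\dot\theta|.$$
The remaining term is
$$O_j^T\dot W_jO_{j-1}=Y_{>j}^TG^{22}Y_{<j}^T+(W_{>j}^{12})^TG^{12}Y_{<j}^T+O(|\xi|).\tag{6}$$
Here $|W_{>j}^{12}||Y_{<j}|\lesssim\alpha^2s^{D-3}$. Also $(\dot W_1-\xi_1)^{12}=a_{>1}^TG^{12}$, so $|G^{12}|\lesssim s^{1-D}(|\dot\theta|+|\xi|)$. This proves eq.(5). ∎

Next let $\theta$ be close to the balanced chains with product $\hat W_k$, and take $p=k$, $s=1$. Let $X$ be the best rank-$k$ approximation of $W$. Put
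$$\ell=\big(E^\alpha(X)-E^\alpha(\hat W_k^\alpha)\big)^{1/2},\qquad \varphi=|\nabla f_{G^{22}}(Y)| .$$
By (i), $\ell$ is comparable to $|X-\hat W_k^\alpha|$.

**Lemma 2.** *In this region, a solution of eq.(1) for $E^\alpha$ with $|\Delta|\lesssim\alpha^2$ satisfies*
$$|\dot\theta|\lesssim\ell+|\Pi Y|+\varphi,\qquad \dot\ell\le-c\ell+C\big(|\Pi Y|+\alpha^2\varphi\big).\tag{7}$$

*Proof.* The case $k=0$ is immediate. Otherwise, the orthogonal projection $P$ onto the tangent space of $\mathcal R_k$ at $X$ deletes the $22$ block. Put $\gamma=PG(X)$ and $G^\perp=(I-P)G(W)$. By (i), $|\gamma|$ is comparable to $\ell$. Since $|W-X|=|\Pi Y|$,
$$\dot\theta=\nabla f_\gamma(\theta)+\nabla f_{G^\perp}(\theta)+O(|\Pi Y|).$$
From $W^{12}=0$ we have $W_{<j}^{12}=-a_{\ge j}^{-1}W_{\ge j}^{12}Y_{<j}$, where $W_{\ge j}^{12}=O(\alpha^2)$. Therefore
$$\nabla f_{G^\perp}(\theta)_j=\begin{pmatrix}0&0\\O(\alpha^2\varphi)&\nabla f_{G^{22}}(Y)_j\end{pmatrix}.\tag{8}$$
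This gives the first inequality.

By the calculation in eq.(6), the $22$ blocks of $\nabla f_\gamma(\theta)$ are $O(\alpha^2\ell)$. Its inner product with (8) is thus $O(\alpha^2\ell\varphi)$. Its first component contains the blocks $a_{>1}^T(\gamma^{11},\gamma^{12})$, and its last contains $\gamma^{21}a_{<D}^T$. Hence $|\nabla f_\gamma(\theta)|\ge c\ell$.

Finally, the map $W\mapsto X$ is smooth and has derivative $P$ at $X$, so $\dot X=P\dot W+O(|\Pi Y|)$. We obtain
$$\frac{d\ell^2}{dt}=-\langle\nabla f_\gamma(\theta),\dot\theta\rangle+O(\ell|\Pi Y|)\le-c\ell^2+C\ell\big(|\Pi Y|+\alpha^2\varphi\big).\qquad∎$$

**Lemma 3.** *Under (i) and (ii), there is at most one exit trajectory from $\hat W_k$, up to a shift of time.*

*Proof.* Near $\hat W_k$ write $W=X+\lambda^Duv^T$, with unit vectors $u\in\ker X^T$ and $v\in\ker X$. Lemma 1 holds with $\alpha=0$. Putting $\kappa=u^TGv>0$, it gives $\dot\lambda=\kappa\lambda^{D-1}$ and, in the parallel bases,
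$$\dot u=\lambda^{D-2}(G^{22}v-\kappa u),\qquad \dot v=\lambda^{D-2}\big((G^{22})^Tu-\kappa v\big).$$

A balanced chain with this product can be chosen smoothly in $(X,u,v,\lambda)$, including at $\lambda=0$. So $\dot X$ is a linear function of $G(W)$ with smooth coefficients. By eq.(8) with $\alpha=0$, it depends only on $PG(W)$. At $\lambda=0$ it is a positive definite operator applied to $\gamma$, by the proof of Lemma 2.

Take local coordinates $z$ for $X$ centered at $\hat W_k$. Using smooth orthonormal bases of the kernels, take coordinates $w$ for $(u,v)$ centered at $(u_k,v_k)$. After division of the vector field by $\kappa$, the equations have the form
$$\dot z=-Az+\lambda^Db,\qquad \dot w=\lambda^{D-2}h+B\dot z,\qquad \dot\lambda=\lambda^{D-1},$$
with $A,b,h,B$ smooth in $(z,w,\lambda)$. The eigenvalues of $A(0)$ are positive by (i), and those of $\partial_wh(0)$ are negative by (ii). Choose Euclidean norms in which the two linear parts contract.

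Integration from $t=-\infty$ shows that $|z|+|\dot z|\lesssim\lambda^D$ on an exit trajectory. Shift two such trajectories so that their $\lambda(t)$ agree. For small $\lambda$, their differences satisfy
$$\frac d{dt}|\delta z|\le-c|\delta z|+C\lambda^D|\delta w|,\qquad \frac d{dt}|\delta w|\le-c\lambda^{D-2}|\delta w|+C|\delta z| .$$
Thus $|\delta w|+(C/c)|\delta z|$ is nonincreasing for small $\lambda$. It tends to zero as $t\to-\infty$, so it vanishes. ∎

### 4.3. Dynamics of the surplus units

By Lemma 1, the surplus units on a plateau approximately obey
$$\dot Z=\nabla f_G(Z)\tag{9}$$
with constant $G$. Suppose that $G$ has a simple largest singular value $g>0$, with vectors $u,v$, and that all widths are positive. Define
$$\mathcal M_G=\big\{(D^{-1/2}e_je_{j-1}^T)_{j=1}^D:\ |e_j|=1,\ e_0=v,\ e_D=u\big\}.$$

On the unit sphere, $\mathcal M_G$ is a manifold of maxima of $f_G$, and the Hessian is negative definite in the normal directions. To see this, rescale to $Z_j=e_je_{j-1}^T$ and write a variation as
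$$\delta Z_j=b_je_je_{j-1}^T+p_je_{j-1}^T+e_jq_j^T+R_j,\qquad \sum_jb_j=0,$$
where $p_j\perp e_j$, $q_j\perp e_{j-1}$, and $R_j$ is the $22$ block. Since $D\ge3$, the quadratic term of $f_G-\frac g2|Z|^2$ is
$$-g|b|^2-\frac g2|R|^2-\frac g2\sum_{j<D}|p_j-q_{j+1}|^2+p_D^TGq_1-\frac g2\big(|p_D|^2+|q_1|^2\big).\tag{10}$$
It is nonpositive and vanishes only on the tangent space of $\mathcal M_G$.

We use three known facts.

- An analytic gradient flow on a sphere converges ([14]).
- The initial points from which a smooth gradient flow converges to a linearly unstable equilibrium form a null set ([13]).
- Suppose a smooth vector field has a manifold of equilibria whose normal eigenvalues have negative real parts. Then nearby solutions converge, and the limit map is a $C^1$ retraction onto the manifold ([15]). In particular, it is a submersion near the manifold.

**Lemma 4.** *For almost every $Z(0)$, the solution of eq.(9) blows up at a finite time, $Z/|Z|$ converges to a point of $\mathcal M_G$, and the rank-one remainder of $Z$ converges to a chain $Y^\infty$ from $v^\perp$ to $u^\perp$. Under the map $Z(0)\mapsto Y^\infty$, the preimage of every invariant null set is null.*

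*Proof.* Write $f=f_G$.

*Blow-up.* By homogeneity, $\frac d{dt}|Z|^2=2Df$ and $\dot f=|\nabla f|^2\ge D^2f^2/|Z|^2$. So $f/|Z|^D$ is nondecreasing. If $f$ is ever positive, then $\frac d{dt}|Z|^2\ge c|Z|^D$ from then on, and the solution blows up.

Let $S$ be the set of initial points in a ball about the origin for which $f$ is never positive. Along these solutions $|Z|$ does not increase, so the flow maps $S$ into itself. Since $f$ is affine in each single coordinate, its Laplacian vanishes, and the flow preserves volume. By Poincaré's recurrence theorem, almost every point of $S$ is recurrent. A recurrent point of a gradient flow is critical, and the zeros of the nonzero polynomial map $\nabla f$ form a null set. Hence $S$ is null.

*Direction.* As in [10] and [11], $Z/|Z|$ follows the gradient ascent of $f$ on the sphere in the time $\int|Z|^{D-2}dt$. This time tends to infinity at blow-up, because $\log|Z|$ grows at a bounded rate in it. So $Z/|Z|$ converges to a point where $\nabla f=\mu Z$ with $\mu>0$.

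The identity $\nabla f(Z)_jZ_j^T=Z_{j+1}^T\nabla f(Z)_{j+1}$ shows that such a point is balanced. Write it as in eq.(2). The equations for $j=1$ and $j=D$ show that the columns of $Q_D$ and $Q_0$ are singular pairs of $G$, with singular values $g_i=\mu\lambda_i^{2-D}>0$. Thus $f=\sum_ig_i\lambda_i^D$.

If the rank is at least two, the variation $(\lambda_1^2+\epsilon,\lambda_2^2-\epsilon)$ stays on the sphere and has a positive second derivative, because $D>2$. If the rank is one and $g_1<g$, rotating the singular pair toward $(u,v)$ has the same effect. These equilibria are linearly unstable. For almost every $Z(0)$ the limit therefore lies in $\mathcal M_G$.

*Boundedness of the remainder.* Let $s=|Z|$. Since $\Delta(Z)$ is conserved, Lemma 1 applies near blow-up with $\alpha=1$. As $\dot s\ge cs^{D-1}$,
$$|dY/ds|\lesssim(|Y|/s)^{D-1}+s^{-2}.$$
We know that $|Y|/s\to0$. Eventually, then, $d|Y|/ds\le|Y|/(4s)+Cs^{-2}$, and so $|Y|=O(s^{1/4})$. The displayed bound is now integrable, and $Y$ is bounded.

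*Coordinates at infinity.* Let $e_j$ be unit vectors spanning $A_j$, with $Z_je_{j-1}=a_je_j$ and $a_j>0$. In this step we express $c_j$ and $Y_j$ in bases of the $e_j^\perp$ chosen as smooth local functions of $e_j$. We use the coordinates
$$\rho=1/a_1,\qquad e_0,\dots,e_D,\qquad d_j=\Delta_je_j\ \ (0<j<D),\qquad Y.$$
To recover $Z$, put $\tilde a_j=\rho a_j$ and $\tilde c_j=c_j/\rho$. Write $(d_j^1,d_j^2)$ for the blocks of the row $d_j^T$. Then $\tilde a_1=1$ and
$$\tilde a_j^2+\rho^4|\tilde c_j|^2-\tilde a_{j+1}^2=\rho^2d_j^1,\qquad \rho\,\tilde c_jY_j^T-\tilde a_{j+1}\tilde c_{j+1}=d_j^2,\qquad \sum_j\rho^{j-1}\tilde a_{>j}\tilde c_jY_{<j}=0 .$$
At $\rho=0$ this system has the nondegenerate solution $\tilde a_j=1$, $\tilde c_1=0$, $\tilde c_{j+1}=-d_j^2$. By the implicit function theorem, we do have coordinates for small $\rho>0$ and bounded $(d,Y)$. Moreover, $\tilde Z=\rho Z$ and all blocks of $\Delta_j$ extend smoothly across $\rho=0$, where $\tilde Z_j=e_je_{j-1}^T$.

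Use the time $\vartheta=\int\rho^{2-D}dt$. A function $\chi(Z)$ that is homogeneous of degree $q$ has
$$d\chi/d\vartheta=\rho^{-q}\,\chi'(\tilde Z)\nabla f(\tilde Z).$$
So the equations for $\rho$ and $e_j$ are smooth across $\rho=0$. With $\kappa=e_D^TGe_0$, they read $d\rho/d\vartheta=-\kappa\rho+O(\rho^2)$ and
$$\frac{de_0}{d\vartheta}=G^Te_D-\kappa e_0+O(\rho),\qquad \frac{de_D}{d\vartheta}=Ge_0-\kappa e_D+O(\rho),\qquad \frac{de_j}{d\vartheta}=O(\rho)\ \ (0<j<D).$$
By conservation, the derivative of $d_j$ is $\Delta_j\,de_j/d\vartheta$. The derivative of $Y$ is a smooth function divided by $\rho$. By Lemma 1 it is $O(\rho+|de/d\vartheta|)$, where the second term accounts for the present choice of bases. Hence it too extends smoothly.

It follows that
$$\mathcal E=\{\rho=0,\ e_0=v,\ e_D=u\}$$
is a manifold of equilibria, on which $Y$ is a free coordinate. Its normal eigenvalues are among $-g$ and $-g\pm g'$, where $g'<g$ runs over the other singular values of $G$. All are negative.

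Our solution stays bounded in these coordinates and approaches $\mathcal E$. It therefore converges. Near its initial point, the map $Z(0)\mapsto Y^\infty$ is the composition of a finite-time flow, the limit retraction and a coordinate projection. This is a $C^1$ submersion, so preimages of null sets are locally null. A countable cover completes the proof. ∎

### 4.4. Proof of Theorem 1

We prove the following statement by induction on $k\le m$.

> For almost every $\theta_0$ there are a number $\tau_k$, times $t_k=t_k(\alpha)$, and a chain $Z^k$ from $\ker\hat W_k$ to $\ker\hat W_k^T$ such that $\alpha^{D-2}t_k\to\tau_k$, $W(t_k)\to\hat W_k$, and the rank-$k$ remainder of $\theta(t_k)$, divided by $\alpha$, tends to $Z^k$. The map $\theta_0\mapsto Z^k$ does not depend on the sequence $(\alpha,E^\alpha)$, and preimages of invariant null sets under it are null.

For $k=0$ take $t_0=0$ and $Z^0=\theta_0$.

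Suppose the statement holds for some $k<m$. Since $\hat W_k$ is critical on $\mathcal R_k$, the matrix $G_k$ consists only of its $22$ block. By the induction hypothesis, the conclusion of Lemma 4 holds for $G=G_k$ and the initial point $Z^k$, for almost every $\theta_0$. Let $\bar Z$ be that solution, $T\in(0,\infty)$ its blow-up time, and $Y^\infty$ its limiting remainder. Put $\tau_{k+1}=\tau_k+T$.

Let $Z(t)$ be the rank-$k$ remainder of $\theta(t)$. We use parallel bases, chosen at $t_k$ so that $Z(t_k)/\alpha$ and the bases at the two ends converge. By Lemma 1,
$$\dot Z=\nabla f_{G^{22}(t)}(Z)+\xi,\qquad |\xi|\lesssim\alpha^2|\dot\theta|,\qquad |\Delta(Z)|\lesssim\alpha^2.\tag{11}$$

*Step 1: the plateau.* Fix $0<T'<T$ and put $t_*=t_k+\alpha^{2-D}T'$. Consider $t\in[t_k,t_*]$, for as long as $|Z|/\alpha\le1+\max_{[0,T']}|\bar Z|$. Lemma 2 gives
$$\ell(t)\le\ell(t_k)e^{-c(t-t_k)}+O(\alpha^D),\qquad \int_{t_k}^t|\dot\theta|\lesssim\ell(t_k)+\alpha=o(1).\tag{12}$$
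So $\theta$ stays in the region of Lemma 2, $G^{22}(t)=G_k+o(1)$, and $\int|\xi|=o(\alpha^2)$. Gronwall's inequality in the rescaled time now yields
$$Z(t_k+\alpha^{2-D}\tau)/\alpha\to\bar Z(\tau)$$
uniformly. In particular, the assumed bound on $Z$ lasts until $t_*$. Since $|W-\hat W_k^\alpha|\lesssim\ell+|\Pi Z|$, this proves assertion 1.

*Step 2: growth of one unit.* Take $T'$ so close to $T$ that $K=|\bar Z(T')|$ is large and is the maximum of $|\bar Z|$ on $[0,T']$. The constants in this step do not depend on $T'$. Put
$$G_*=G^{22}(t_*),\qquad s=|Z|,\qquad \eta=\mathrm{dist}(Z/s,\mathcal M_{G_*}).$$
At $t_*$, for small $\alpha$, we have $s_*=(K+o(1))\alpha$ and $\ell\lesssim s_*^D$, and $\eta_*$ is small.

Fix a small $\delta_0$. Consider the times after $t_*$ during which $s\le\delta_0$, $\eta$ stays below a small constant, and $\dot s\ge c_1s^{D-1}$. Here $c_1$ is half the value of $Df_{G_k}$ on $\mathcal M_{G_k}$. Since $s$ increases, Lemma 2 gives successively
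$$\ell\lesssim s^D,\qquad |\dot\theta|\lesssim s^{D-1},\qquad \int_{t_*}^t|\dot\theta|\lesssim s,\qquad |G^{22}-G_*|\lesssim s.\tag{13}$$
Thus $\dot Z=\nabla f_{G_*}(Z)+O(s^D)$. Its radial part is $\dot s=s^{D-1}\big(Df_{G_*}(Z/s)+O(s)\big)$. By eq.(10), its angular part gives $s\,d\eta/ds\le-c\eta+Cs$. Hence
$$\eta\le\eta_*(s_*/s)^c+Cs,\qquad \Big|\frac{d(Z/s)}{ds}\Big|\lesssim\frac{\eta+s}{s}.\tag{14}$$
These bounds strictly improve the assumed conditions on $\eta$ and $\dot s$. They therefore hold until $s=\delta_0$.

For $0<\delta\le\delta_0$, let $t(\delta)$ be the first time after $t_k$ at which $s=\delta$. It does not depend on $T'$. We have $\alpha^{D-2}(t(\delta)-t_*)\lesssim K^{2-D}$. Letting $\alpha\to0$ and then $T'\to T$, we find $\alpha^{D-2}t(\delta)\to\tau_{k+1}$.

Let $Y$ be the rank-one remainder of $Z$. By eq.(4), it is also the rank-$(k+1)$ remainder of $\theta$. A second application of Lemma 1, now to eq.(11), gives
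$$|dY/ds|\lesssim(|Y|/s)^{D-1}+\alpha^2/s^2 .$$
The ratio $|Y(t_*)|/\alpha$ is bounded independently of $T'$, by Lemma 4. Since $D\ge3$, it follows that $Y$ changes by $O(\alpha/K)$ in its parallel bases. By eqs.(13) and (14), the bases of both splittings move by $O(\eta_*+\delta)$ between $t_*$ and $t(\delta)$. Letting again $\alpha\to0$ and then $T'\to T$, we obtain
$$\limsup_{\alpha\to0}\ \mathrm{dist}\big(Y(t(\delta))/\alpha,\ Y^\infty\big)\le C\delta.\tag{15}$$
Thus exactly one unit has grown, and all the others are still of size $O(\alpha)$.

*Step 3: the transition.* Put $t'_k=t(\delta_0)$. Since $\dot s\lesssim s^{D-1}$, we have $t'_k-t_*\to\infty$. Any subsequence of $\theta(t'_k+\cdot)$ has a further subsequence converging to a solution of eq.(1) for $E$, defined at least on $(-\infty,0]$. The limit is balanced, and it has rank $k+1$ because $Y=O(\alpha)$.

In the limit, eqs.(13) and (14) give $\ell\lesssim s^D$ and $\eta\lesssim s$, with $s\to0$ as $t\to-\infty$. So its product $\bar W$ is an exit trajectory. The same estimates show that $\ker\bar W$ and $\ker\bar W^T$ travel a length $O(\delta)$ before $s$ reaches $\delta$.

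The origin of time is fixed by $s=\delta_0$. By Lemma 3, $\bar W$ depends neither on the subsequence nor on $\theta_0$. By (iii), it converges to $\hat W_{k+1}$, and Lemma 2 with zero remainder shows that the convergence is exponential. This proves assertion 2.

The two kernels therefore travel a finite length over the whole time axis. Parallel transport along them defines isometries
$$\ker\hat W_k\cap v_k^\perp\to\ker\hat W_{k+1},\qquad \ker\hat W_k^T\cap u_k^\perp\to\ker\hat W_{k+1}^T,$$
which are *independent of $\theta_0$*. Define $Z^{k+1}$ by applying them to the two ends of $Y^\infty$. Fixed isometries preserve invariant null sets. By Lemma 4 and the induction hypothesis, the map $\theta_0\mapsto Z^{k+1}$ has the required property on null sets.

It remains to identify $Z^{k+1}$ as the limit of the remainder. Fix $\delta$ and $T_1>0$. On $[t(\delta),t'_k+T_1]$, an interval of bounded length, Lemma 1 with $p=k+1$ gives $\dot Y=O(\alpha^2)$. So $Y/\alpha$ is asymptotically constant in the parallel bases. The subspaces at the two ends converge in $C^1$ to the kernels of $\bar W$ and $\bar W^T$, and hence their parallel transports converge.

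By eq.(15) and the arbitrariness of $\delta$, the chain $Y(t'_k+T_1)/\alpha$ tends to the transport of $Y^\infty$ from time $-\infty$ to $T_1$. Setting $t_{k+1}=t'_k+T_1(\alpha)$, with $T_1(\alpha)\to\infty$ slowly enough, completes the induction.

*Step 4: the last plateau.* Let $Z$ be the rank-$m$ remainder. As long as $|Z|\le(|Z^m|+1)\alpha$, the first bound in eq.(12) holds, and $\theta$ stays in the region of Lemma 2. Also $|G^{22}|\lesssim g_\alpha+\ell+\alpha^D$. Eqs.(7) and (11) give
$$|\dot Z|\lesssim\alpha^{D-1}(g_\alpha+\alpha^3)+\alpha^2e^{-c(t-t_m)}.$$
So the bound on $Z$ lasts for a time $c\,\alpha^{2-D}/(g_\alpha+\alpha^3)$. This proves assertion 3.

If $m=H$, one width of the remainder is zero. Then $\Pi Z=0$ and $\varphi=0$. By Lemma 2, $\ell$ decays exponentially for all later times, and the remaining length of $\theta$ is $o(1)$. This proves assertion 4. ∎

### 4.5. Dynamics of generalization error

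We first verify the hypothesis of Theorem 1 in two situations.

**Lemma 5.** *Let $E(W)=\frac12|W-F|^2$, where $F$ has distinct nonzero singular values. Then the truncated singular value decompositions of $F$, up to its rank, form a nondegenerate greedy sequence. If $r=1$, then $0,W^o$ is a nondegenerate greedy sequence for $\frac12E_{gen}$, for every positive definite $\Sigma$.*

*Proof.* Let $\lambda_1>\lambda_2>\cdots$ be the nonzero singular values of $F$, followed by zeros. At its rank-$k$ truncation $\hat W_k$, the Hessian on $\mathcal R_k$ in a tangent direction $V$ is
$$|V|^2-2\big\langle G_k^{22},\,V^{21}(\hat W_k^{11})^{-1}V^{12}\big\rangle\ge(1-\lambda_{k+1}/\lambda_k)|V|^2 .$$
This gives (i), and (ii) is clear. An exit trajectory is $\hat W_k+\beta(t)u_kv_k^T$, where
$$\dot\beta=D\beta^{2-2/D}(\lambda_{k+1}-\beta),\qquad 0<\beta<\lambda_{k+1}.$$
It converges to $\hat W_{k+1}$, and by Lemma 3 it is the only one.

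For $r=1$, condition (i) holds because $\Sigma$ is positive definite, and (ii) holds because $G_0=W^o\Sigma$ has rank one. For $t\ge0$, an exit trajectory has error at most $E(W(0))<E(0)$. It therefore stays in a compact subset of $\mathcal R_1$ and accumulates only at critical points. At a critical point $W=ba^T$ we have $(W^o-W)^Tb=0$ and $(W^o-W)\Sigma a=0$. These force $W=W^o$. ∎

We say that the training inputs are *whitened* if $x$ is replaced by $\hat\Sigma^{-1/2}x$, where $\hat\Sigma=\frac1N\sum_\nu x^{(\nu)}x^{(\nu)T}$. The estimate of $W^o$ is then $W\hat\Sigma^{-1/2}$.

**Theorem 2.** *Let $D\ge3$ and $r\le H$. Train on $E_{emp}$ from $\alpha\theta_0$, where $\theta_0$ has a density and is independent of the data.*

*(A) Suppose the training inputs are whitened and $N\ge L$. Almost surely, all assertions of Theorem 1 hold with $m=H$ as $\alpha\to0$, and the $k$th plateau is the MLE of size $k$. Let $E_k$ be its generalization error. As $N\to\infty$, the $E_k$ with $k<r$ tend in probability to positive constants that decrease with $k$. Jointly for $r\le k\le H$,*
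$$NE_k\ \xrightarrow{d}\ \sigma^2\Big(\chi^2_{r(L+M-r)}+\sum_{i=1}^{k-r}\mu_i\Big).\tag{16}$$
*Here $\mu_1>\mu_2>\cdots$ are the squared singular values of an $(M-r)\times(L-r)$ standard Gaussian matrix, independent of the $\chi^2$ variable.*

*(B) Suppose the inputs are not preprocessed, and $\frac12E_{gen}$ has a nondegenerate greedy sequence ending at $W^o$. This holds if $r\le1$, or if $\Sigma$ is a multiple of the identity and the nonzero singular values of $W^o$ are distinct. Let $N\to\infty$, with deterministic $\alpha_N$ and $\tau_N$ such that*
$$\alpha_N=o(N^{-1/(2D)}),\qquad \tau_N\to\infty,\qquad \tau_N(N^{-1/2}+\alpha_N^3)\to0 .$$
*At the time $t_N=\alpha_N^{2-D}\tau_N$, the network differs from the MLE of the true size $r$ by $o_P(N^{-1/2})$. In particular,*
$$N\,E_{gen}(W(t_N))\ \xrightarrow{d}\ \sigma^2\chi^2_{r(L+M-r)}.\tag{17}$$

*Proof.* (A) After whitening, $E_{emp}(W)=\frac12|W-F|^2$ up to a constant, where
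$$F=W^o\hat\Sigma^{1/2}+\sigma N^{-1/2}\,\Xi$$
and $\Xi$ is a standard Gaussian matrix independent of the inputs. Almost surely, $F$ has full rank and distinct singular values. Lemma 5 and Theorem 1 apply, and the truncations $\hat W_k$ of $F$ give the MLEs.

The errors of these estimators are known ([2]), and we recall the short calculation. For $k<r$, $E_k$ tends to the sum of the squared singular values of $W^o\Sigma^{1/2}$ beyond the $k$th. For $k\ge r$, split $\Xi$ into its tangent and normal parts to $\mathcal R_r$ at $W^o\hat\Sigma^{1/2}$. First-order perturbation of the rank-$r$ truncation shows that $\sqrt N(\hat W_k-W^o\hat\Sigma^{1/2})/\sigma$ equals, up to $o_P(1)$, the tangent part plus the best rank-$(k-r)$ approximation of the normal part. The two parts are orthogonal and independent, and the tangent space has dimension $r(L+M-r)$. Since $\hat\Sigma\to\Sigma$, eq.(16) follows.

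(B) The stated sufficient conditions follow from Lemma 5, the case $r=0$ being trivial. Up to additive constants, $E_{emp}\to\frac12E_{gen}$ almost surely, with all derivatives on compact sets. So Theorem 1 applies with $m=r$.

The MLE of size $r$ is consistent, so it equals $\hat W_r^\alpha$ for large $N$. The calculation in (A) gives $g_\alpha=O_P(N^{-1/2})$. With probability tending to one, $\tau_N$ therefore lies in the range of assertion 3. The difference from the MLE is then $O(\alpha_N^D)=o(N^{-1/2})$. The MLE of $W^o$ does not depend on whitening, so eq.(17) follows from eq.(16) with $k=r$. ∎

Part (A) is the dichotomy conjectured in [1], for deep linear networks in the limit $\alpha\to0$ followed by $N\to\infty$. On the slow time scale, the learning curve is a staircase. In regular cases every step goes down. In overrealizable cases it reaches its minimum after $r$ steps, and then goes up once for each of the $H-r$ surplus ranks. The limit (17) does not involve the hidden widths, so under the conditions of (B) the surplus units cost nothing at order $1/N$.

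## 5. CONCLUSION

We proved that batch learning in a linear network with two or more hidden layers follows every stage of a nondegenerate greedy sequence, from almost every direction of vanishing initial weights. Conservation of volume prevents the surplus units from staying inactive. They become active one at a time, and those left behind are carried to the next plateau by fixed isometries. For whitened least squares, this shows both that the MLE of the true size is reached and that overtraining follows it in overrealizable cases.

The analysis is limited to continuous time, fixed dimensions and linear activations. We have not proved that condition (iii) holds for almost all unwhitened data sets. This would require excluding exit trajectories that end at non-minimizing critical points.
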